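# Split-Merge Trade-offs: Lower Bounds for On-the-Go Abstractions

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree search algorithms such as OGA-UCT aggregate nodes while the tree is still growing, and reassign them as more is learned. Progressive schemes, which only merge or only split, avoid reassignments altogether. We determine how many reassignments are needed when the abstraction has a positive error tolerance.

Suppose that each of the $n$ nodes at one depth may be reassigned at most $r$ times, and that abstract nodes may be $c\ge1$ times as wide as those of a reference abstraction. If widths are certified bounds on value differences and merging is free, the best worst-case ratio to the optimal number of abstract nodes is $n^{1/D}$, where $D=(r+1)\lfloor (c+1)/2\rfloor+1$, up to a factor $O(D^7\log^3 n)$. If widths come from changing estimates, splitting is free, and some fixed abstraction of size $k$ is accurate throughout, the best worst-case expected size is $\exp\Theta\big(\log k+k/((r+1)c^2)\big)$. This second result holds for $c\ge15$, and for all $c\ge2$ when $r=0$. Both lower bounds apply to randomized routines with unlimited computation, on deterministic MDPs expanded layer by layer.

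## Introduction

Abstractions let Monte-Carlo Tree Search (MCTS) share statistics among similar nodes of a Markov Decision Process (MDP). The evidence for similarity arrives gradually, so a grouping that looks good early in the search may look poor later.

Anand et al. (2016) identify three ways to respond. An algorithm can start with flat nodes and only merge them. It can start with one abstract node and only split it, as PARSS does (Hostetler, Fern, and Dietterich 2015). Or it can do both. They argue informally for the third choice and adopt it in OGA-UCT. This flexibility has a cost. Whenever a node changes its abstraction, OGA-UCT revisits its ancestors and transfers statistics by an approximate rule.

It is natural to ask whether equally small and accurate abstractions can be maintained with few such changes, or none. We show that they cannot, and we determine the trade-off among size, accuracy and the number of changes per node.

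Our main result concerns routines that group nodes only when the explored graph *certifies* that their values are close. A merge-only routine can be forced to keep about $\sqrt n$ times more abstract nodes than necessary, even if it is allowed nearly three times the reference error. With stretch $c$ and $r$ reassignments per node, the exponent is exactly $1/((r+1)\lfloor(c+1)/2\rfloor+1)$. At constant stretch, a polylogarithmic ratio therefore takes $\Theta(\log n/\log\log n)$ reassignments of some node. The matching algorithm reassigns all nodes together, in at most $r$ batches. Choosing the moment separately for each node, as OGA-UCT does, cannot improve the exponent.

Our second result concerns routines that group nodes by their current *estimates*. At any constant stretch, a split-only routine can be forced to keep exponentially many abstract nodes in $k$, although one fixed abstraction of size $k$ is accurate at all times. For $c\ge15$, polynomial size is achievable exactly when $(r+1)c^2=\Omega(k/\log k)$.

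These are bounds on maintaining an abstraction of a given growing graph. They do not bound the number of trajectories, and the routine does not choose the order of expansion. OGA-UCT as published promises no error tolerance at finite times. Our theorems limit every variant that makes such a promise for arbitrary expansion orders.

## Background and Related Work

We consider finite-horizon, cost-minimizing MDPs. A search graph alternates between state nodes and state-action pair (SAP) nodes, and its *frontier* consists of the states not yet expanded. An abstraction partitions the nodes at one depth. We call its abstract nodes *cells*.

### Abstractions and MCTS

AS-UCT (Jiang, Singh, and Lewis 2014) and ASAP-UCT (Anand et al. 2015) rebuild their partitions periodically, while OGA-UCT reassigns one node at a time. Schmöcker, Kampmann, and Dockhorn (2025) add error tolerances to OGA-UCT. KVDA-UCT (Schmöcker, Dockhorn, and Rosenhahn 2025) groups nodes whose value differences can be deduced from the graph. For a fixed MDP, approximate abstractions have bounded loss (Abel, Hershkowitz, and Littman 2016), and smallest ones are hard to compute (Even-Dar and Mansour 2003). None of these works bounds the size that is forced by committing to groupings early.

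### Nested and Dynamic Clustering

The closest mathematical work is on clustering. Charikar et al. (1997) maintain merge-only clusters as points arrive. For one fixed metric, Arutyunova and Röglin (2022) show that requiring nested clusterings costs exactly a factor $3+2\sqrt2$ in diameter. In our problem the distances themselves change, and no constant factor in diameter makes up for nesting. For changing graph metrics, Cruciani et al. (2024) give $k$-center algorithms that change few centers. Forster and Goranci (2019) give upper bounds on how often a vertex changes cluster in a low-diameter decomposition. We have not found either of our trade-offs in this literature.

Several of our tools are borrowed. Algorithm 1 uses the nesting idea of Lin et al. (2010), with a radius-versus-size argument in the style of Awerbuch and Peleg (1990). Lemma 1 is the standard existence proof for samplers (see Zuckerman 1997), and our use of it resembles pointer-chasing arguments (Nisan and Wigderson 1993). The instance of Arutyunova and Röglin also lets earlier coordinates point into later ones. Cutting at a random radius is standard (Bartal 1996). The persistent centers of Algorithm 3 appear in Cruciani et al. (2024), and recursing on a random edge of a path is in the spirit of Imase and Waxman (1991).

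## Design Choices for Abstraction Maintenance

Let $X$ be a set of $n$ nodes at one depth. In round $t=1,2,\dots$ the search reveals a pseudometric $d_t$ on $X$, and a *routine* responds with a partition $P_t$ of $X$. We scale distances so that the reference tolerance is 1.

**Stretch:** A routine has *stretch* $c$ if every cell of $P_t$ has $d_t$-diameter at most $c$, in every round.

**Moves:** In each round the routine names a set of *moved* nodes, which it may place anywhere. It has *budget* $r$ if no node is moved more than $r$ times. The remaining nodes are subject to one of the two rules below, and budget 0 gives the two progressive designs.

**Certified Setting:** Here $d_1\ge d_2\ge\cdots$. The intended example is the largest value of $|Q^*(x)-Q^*(y)|$ over all MDPs consistent with what has been seen. Stretch $c$ then says that the true values in a cell are guaranteed to lie within $c$ of each other. The routine starts from singletons and *merging is free*: two unmoved nodes that shared a cell must still share one. Let $k_t$ be the size of a smallest partition into classes of $d_t$-diameter at most 1. The routine has *ratio* $\rho$ if $\mathbb E|P_t|\le\rho k_t$ for all instances and rounds.

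**Estimated Setting:** Here the $d_t$ are arbitrary, for example differences between current value estimates. We assume that some fixed, unknown partition into at most $k$ *classes* has $d_t$-diameter at most 1 in every round. The routine may know $k$. It starts from one cell and *splitting is free*: two unmoved nodes that were in different cells must remain so. Its *size* is the supremum of $\mathbb E|P_t|$ over all $n$, instances and rounds.

Routines may be randomized and use unlimited computation. Stretch and budget must hold for every outcome of their coins, and the instance is fixed in advance. A routine that reassigns nodes one at a time fits both settings when each reassignment is counted as a move. Table 1 summarizes the results.

| Design choice | Certified: best ratio | Estimated: best size |
|---|---|---|
| progressive ($r=0$) | $\tilde\Theta(n^{1/(L+1)})$ | $\exp\Theta(\log k+k/c^2)$, for $c\ge2$ |
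| $r$ moves per node | $\tilde\Theta(n^{1/((r+1)L+1)})$ | $\exp\Theta\big(\log k+\frac{k}{(r+1)c^2}\big)$, for $c\ge15$ |
| unrestricted | at most $1$ | $k$ |

Table 1: The trade-offs, with $L=\lfloor(c+1)/2\rfloor$. The notation $\tilde\Theta$ hides a factor polynomial in $r$, $L$ and $\log n$.

## Maintenance Algorithms

We first describe the routines that attain the bounds.

**Lazy Merging (Algorithm 1):** This routine is for the certified setting, with $D=(r+1)L+1$. It merges only when its ratio is about to be violated, and starts afresh after every $L$ merge steps.

```
Algorithm 1  Lazy Merging
1: P ← singletons, each its own representative;  i ← 0
2: for each round t with |P| > n^(1/D) · k_t do
3:     O ← a partition into k_t classes of diameter ≤ 1
4:     if i is a positive multiple of L then
5:         move every node, resetting P as in line 1
6:     merge cells whose representatives share a class of O
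7:     keep one old representative for each new cell;  i ← i + 1
```

**Cutting (Algorithm 2):** This procedure divides a cell of diameter more than $c\ge2$. Our progressive routine for the estimated setting applies it until no such cell remains.

```
Algorithm 2  Cut(C)
1: pick x, y in C with d_t(x, y) > c;  let g(z) = d_t(x, z)
2: if two consecutive values of g on C differ by more than 1 then
3:     divide C between these two values            (a safe cut)
4: else
5:     θ ← uniform in [c/3, 2c/3] if c ≥ 3, and θ ← 1 otherwise
6:     divide C into {g ≤ θ} and {g > θ}            (a risky cut)
```

**Cutting with Pooling (Algorithm 3):** With a positive budget, we dissolve a cell once it has undergone $j=\lceil 21k/((r+1)c)\rceil$ risky cuts. This routine replaces $d_t$ by $\max_{s\le t}d_s$, with $d_0=0$. Distances then only grow, and classes still have diameter at most 1. Cells are *open* or *closed*. Some nodes are designated as *centers*, and each center owns at most one open cell. Initially there are no centers, and $X$ is a closed cell with counter 0.

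```
Algorithm 3  Cutting with Pooling (one round)
1: close every open cell with a node at distance > 2 from its
       center, and set its counter to 0
2: while a closed cell with counter < j has diameter > c do
3:     Cut it; both parts inherit its counter, plus 1 if risky
4: for each node x in a closed cell with counter j do
5:     if no center is within distance 1 of x, make x a center
6:     move x to the open cell of a center within distance 1,
           creating that cell if necessary
```

## Characteristics of Certified Abstractions

We now show that Lazy Merging has the best possible exponent.

**Theorem 1.** *Let $n\ge2$, $c\ge1$, $r\ge0$, $L=\lfloor(c+1)/2\rfloor$ and $D=(r+1)L+1$. In the certified setting, Algorithm 1 has stretch $c$, budget $r$ and ratio $n^{1/D}$. Every routine with stretch $c$ and budget $r$ has ratio*
$$\rho=\Omega\!\left(\frac{n^{1/D}}{D^7\log^3n}\right),$$
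*where the implied constant is absolute.*

**Proof:** Part 1 proves the upper bound and Part 2 constructs the hard instances. Parts 3 and 4 show that a routine with a small ratio must move some node $r+1$ times. Note that $2L-1\le c<2L+1$.

**Part 1 (upper bound):** A merge step leaves at most $k_t$ cells, so the ratio holds. Each step also divides the number of cells by more than $n^{1/D}$, measured from before any reset. After $D-1=(r+1)L$ steps fewer than $n^{1/D}$ cells remain, and no further step occurs. Hence there are at most $r$ resets.

Consider the $i$-th step since the start or the last reset, where $i\le L$. By induction, and because distances only shrink, every node is within $i-1$ of its representative before this step. The merged representatives are within 1 of each other. So every new cell has diameter at most $2i-1\le c$, and its nodes are within $i$ of its representative.

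**Part 2 (the instances):** Let $m=\lfloor n^{1/D}\rfloor$. If $m=1$ the bound follows from $\rho\ge1$, so assume $m\ge2$. We take $X=[m]^D$, and make any remaining nodes zero-distance copies of one node. Set
$$\eta=\frac1{8D},\qquad q=\lceil\eta^{-2}\ln m\rceil,\qquad M=\eta^{-2}q .$$
Given maps $w_1,\dots,w_m:[q]\to[q]$, call an index $i$ *heavy* for $T\subseteq[q]^2$ if
$$\Pr_{a\in[q]}\big[(a,w_i(a))\in T\big]>|T|/q^2+\eta .$$

**Lemma 1.** *The maps can be chosen so that every $T$ has fewer than $M$ heavy indices.*

*Proof.* Choose all values $w_i(a)$ independently and uniformly. The displayed probability is an average of $q$ independent indicators, and its mean is $|T|/q^2$. By Hoeffding's inequality, $i$ is heavy with probability at most $e^{-2\eta^2q}$, independently over $i$. The probability that some $T$ has $M$ heavy indices is at most $2^{q^2}m^Me^{-2\eta^2qM}\le2^{q^2}e^{-q^2}<1$. □

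Fix such maps and put $w_i(0)=0$. An instance is specified by *seeds* $\ell_1,\dots,\ell_D\in[q]$. Each node $x=(x_1,\dots,x_D)$ has a *label* $\lambda_t(x)$ and a *height* $h_t(x)$. Both are 0 for $t=0$, and
$$\lambda_t(x)=w_{x_t}(\ell_t),\qquad h_t(x)=\begin{cases}h_{t-1}(x)+1&\text{if }\lambda_{t-1}(x)=\ell_t,\\0&\text{otherwise.}\end{cases}$$
Write $x_{>t}=(x_{t+1},\dots,x_D)$. For $1\le t\le D$ define
$$\mathrm{key}_t(x)=\big(x_{>t},\ \lambda_{t-1}(x),\ h_{t-1}(x),\ w_{x_t}(\lambda_{t-1}(x))\big).$$
Let $G_t$ be the graph joining $x$ and $y$ whenever $\mathrm{key}_u(x)=\mathrm{key}_u(y)$ for some $u\le t$. Let $d_t$ be the path distance in $G_t$, capped at $2L+1$. These distances only shrink. They also have the following properties.

- **(A)** $d_t$ depends only on the seeds $\ell_{<t}$.
- **(B)** $k_t\le Dq^2m^{D-t}$, because nodes with equal $\mathrm{key}_t$ form a clique.
- **(C)** All nodes in a cell of $P_t$ have the same suffix $x_{>t}$. Indeed, edges of $G_t$ preserve this suffix, and $c<2L+1$.

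**Lemma 2.** *In any cell of $P_t$, all nodes with $h_t\ge L$ have the same label $\lambda_t$.*

*Proof.* We claim that every edge $xy$ of $G_t$ satisfies one of two conditions: either $\lambda_t(x)=\lambda_t(y)$ and $|h_t(x)-h_t(y)|\le1$, or $h_t(x)=h_t(y)=0$. We use induction on $t$, with $G_0$ edgeless.

Suppose $xy$ is an edge of $G_{t-1}$. Then $x_t=y_t$, so the new labels agree. If the first condition held before, the heights are both incremented or both reset. If the second held, the new heights lie in $\{0,1\}$. In either case the first condition now holds.

Otherwise $\mathrm{key}_t(x)=\mathrm{key}_t(y)$. The two nodes have the same old label $a$ and the same old height, and $w_{x_t}(a)=w_{y_t}(a)$. If $a=\ell_t$, their new labels and heights agree. If not, both new heights are 0. This proves the claim.

A path between nodes with different labels must therefore use an edge whose ends both have height 0. If the endpoints of the path have height at least $L$, it has at least $2L+1>c$ edges. □

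**Part 3 (a random node):** Consider a routine with ratio $\rho$ and coins $\omega$. Draw $x\in X$ uniformly, and draw the seeds as follows. If $L$ divides $u-1$, then $\ell_u$ is *fresh*, meaning uniform and independent of all earlier draws. Otherwise $\ell_u=w_{x_{u-1}}(\ell_{u-1})$. The node and the seeds are independent of $\omega$.

The rounds $2,\dots,D$ form $r+1$ *windows* $\{s+1,\dots,s+L\}$, for $s=1,L+1,\dots,rL+1$. Put $\varepsilon=\eta+\rho MDq^2/m$. Part 4 shows that every window satisfies
$$\Pr[x\text{ is not moved in the window}]\le1/q+(L+1)\varepsilon.\tag{1}$$
Since the budget is $r$, there is always a window in which $x$ is not moved. We have $q\ge4D$ and $(r+1)(L+1)\le2D$, so a union bound gives
$$1\le\frac Dq+2D\varepsilon\le\frac12+\frac{2\rho MD^2q^2}{m}.$$
Thus $\rho\ge m/(256D^4q^3)$. The theorem follows from $m\ge n^{1/D}/2$ and $q\le65D\ln n$.

**Part 4 (one window):** Fix $s$ and let $t=s+L$. By Lemma 2, the cell of a high node determines its label. We show that a cell built by merges during the window carries almost no information about that label.

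We compare two experiments. Both draw $\omega$, $x$ and $\ell_{\le s}$ as in Part 3.

- The *planted* experiment sets $\ell_{u+1}=w_{x_u}(\ell_u)$ for $s\le u\le t$.
- The *null* experiment draws $\ell_{s+1},\dots,\ell_{t+1}$ fresh.

When $t=D$, the symbol $\ell_{t+1}$ is only auxiliary. By (A), the event in (1) depends only on $(\omega,x,\ell_{<t})$. This triple has the same law in Part 3 and in the planted experiment, so it suffices to prove (1) there.

Let $C_s$ be the cell of $P_s$ containing $x$. For $u>s$, let $C_u$ be the cell of $P_u$ containing those nodes of $C_{u-1}$ that are not moved in round $u$. If all of them are moved, let it be the cell containing the lexicographically first node of $C_{u-1}$. Write $Y_u=(\omega,\ell_{<u})$, which determines the run through round $u$. We record three facts.

- **(i)** $C_u$ is a function of $(Y_u,x)$. For $u>s$ it is also a function of $(Y_u,C_{u-1})$.
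- **(ii)** The nodes of $C_u$ have suffix $x_{>u}$. This follows from (C), because consecutive cells intersect.
- **(iii)** If $x$ is not moved in the window, then $x\in C_t$.

For $s\le u\le t$ define
$$Z_u=(Y_u,C_u,\ell_u,\ell_{u+1}),\qquad Z'_u=(Y_u,C_u,\ell_u,w_{x_u}(\ell_u)).$$

We first show that *in the null experiment, the laws of $Z_u$ and $Z'_u$ are within $\varepsilon$ in total variation.* In this experiment $(\ell_u,\ell_{u+1})$ is uniform and independent of $(Y_u,x)$. Also, $x_{\ge u}$ is uniform and independent of $Y_u$, because the seeds depend on $x$ only through $x_{<s}$.

An event for these tuples assigns a set $T(Y_u,C_u)\subseteq[q]^2$ to each value of the first two entries. Its probability under $Z_u$ is $\mathbb E|T|/q^2$. Under $Z'_u$ its probability is at most
$$\mathbb E|T|/q^2+\eta+\Pr[x_u\text{ is heavy for }T(Y_u,C_u)].$$
Condition on $Y_u$. Each cell of $P_u$ has a single suffix and fewer than $M$ heavy indices. By (ii), the last event confines $x_{\ge u}$ to a fixed set of at most $M|P_u|$ of its $m^{D-u+1}$ values. The seeds are independent of $\omega$, so (B) gives $\mathbb E|P_u|\le\rho Dq^2m^{D-u}$. The last probability is therefore at most $\rho MDq^2/m$, as required.

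Now let $\delta_u$ be the total variation distance between the planted and null laws of $Z_u$. The planted $Z_s$ has the law of the null $Z'_s$, so $\delta_s\le\varepsilon$. For $u>s$, the tuple $Z_{u-1}$ contains $Y_u$ and $\ell_u$. It determines $C_u$ by (i), and $x_u$ by (ii). Hence $Z'_u$ is the same function of $Z_{u-1}$ in both experiments. In the planted experiment $Z'_u=Z_u$, so the triangle inequality gives $\delta_u\le\delta_{u-1}+\varepsilon$. Thus $\delta_t\le(L+1)\varepsilon$.

Finally, consider the event that $C_t$ contains a node $y$ with $h_t(y)\ge L$ and $\lambda_t(y)=\ell_{t+1}$. This event is determined by $Z_t$. By Lemma 2, its null probability is at most $1/q$. In the planted experiment, $\lambda_u(x)=\ell_{u+1}$ for $s\le u\le t$, so $h_t(x)\ge L$ and $\lambda_t(x)=\ell_{t+1}$. By (iii), the event holds whenever $x$ is not moved in the window. This proves (1). □

## Characteristics of Estimated Abstractions

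When splitting is the free operation, the size can be bounded independently of $n$. The dependence on $k$, however, is exponential.

**Theorem 2.** *Consider the estimated setting with stretch $c\ge2$.*

*(a) Let $k_0=\lfloor k/(2r+1)\rfloor\ge1$. Every routine with budget $r$ has size at least $\frac{k_0}{20}\exp\big(k_0/(12c^2)\big)$. This holds even if $d_t(x,y)=|f_t(x)-f_t(y)|$ for scalar estimates $f_t$.*

*(b) Repeated use of Algorithm 2 has budget $0$ and size at most $k\exp(27k/c^2)$.*

*(c) If $c\ge15$, Algorithm 3 has budget $r$ and size at most $2k^3\exp\big(63k/((r+1)c^2)\big)$.*

Every routine needs $k$ cells for $k$ distant nodes. Together with the theorem, this gives the entries of Table 1 for $k\ge2$.

**Proof:** Parts 1 and 2 prove (a), Part 3 proves (b), and Part 4 proves (c).

**Part 1 (the instances):** Set
$$m=\lfloor c\rfloor+1,\qquad p=\frac2{m+1},\qquad R=\Big\lfloor\frac{k_0}{2c}\Big\rfloor,\qquad b=\Big\lceil\frac{k_0}2\Big\rceil .$$
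We draw a random instance, independently of the routine, with $2r+1$ windows of $R+1$ rounds each. All nodes are initially *active*. Inactive nodes have estimate 0.

In each of the first $R$ rounds of a window, the active nodes receive independent uniform estimates in $\{0,\dots,m\}$. A uniform $e\in\{1,\dots,m\}$ is then drawn, and only the nodes with estimate $e-1$ or $e$ stay active. In the last round, the active nodes receive independent uniform estimates in $\{0,m,\dots,(b-1)m\}$. One of these values is then drawn uniformly, and only its nodes stay active. In every round, the routine responds before it can see which nodes stay active.

Let the nodes that become inactive in the same round with the same estimate form a class. Let the nodes that are active at the end form one more. In every round, the estimates within a class differ by at most 1. The number of classes is at most $(2r+1)(R(m-1)+b)\le k$.

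A node that is active at the end is unmoved in more than half of the windows. So in some window, a uniformly random node is unmoved with probability at least $1/2$, conditional on being active at the end. Fix that window.

Let $S_i$ be the active set after its $i$-th round, for $0\le i\le R$, and let $\sigma=\mathbb E|S_R|$. Let $U$ be the set of nodes of $S_R$ that are not moved during the window. A node of $S_R$ stays active to the end with a fixed probability, whatever has happened up to the routine's last response in the window. Hence $\mathbb E|U|\ge\sigma/2$. We take $n$ so large that $\sigma\ge7b\exp(R/(4m))$ in every window.

**Part 2 (counting pairs):** Call two distinct nodes *linked* if they share a cell and neither has yet been moved in this window. At the start of the window, regard all pairs as linked. Linking partitions the nodes into groups, and these groups can only split. Let $W_i$ count the ordered pairs in $S_i$ that are linked after round $i$. Nodes stay active independently, so $\mathbb EW_0\le(\mathbb E|S_0|)^2$.

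Consider round $i\le R$ and a group with $a$ nodes in $S_{i-1}$. Let $n_v$ be the number of them that draw estimate $v$. Let $u_e$ count the pairs among them that have estimates $e-1$ and $e$ and are unlinked after the routine responds.

Suppose that all $n_v>0$, and pick a uniform node with each estimate. The first and last nodes are in different cells, since $m>c$. So some consecutive pair is unlinked, and $\sum_eu_e/(n_{e-1}n_e)\ge1$. It follows that
$$\sum_eu_e\ge(\min_vn_v)^2,$$
which also holds trivially if some $n_v=0$.

Each $n_v$ has mean $\mu=ap/2$, and $\mathbb E\max_v|n_v-\mu|\le(\sum_v\operatorname{Var}n_v)^{1/2}\le\sqrt a$. Therefore
$$\mathbb E(\min_vn_v)^2\ge\mu^2-2\mu\sqrt a\ge\mu^2/2-2a=a^2p^2/8-2a .$$
In expectation, $p^2a(a-1)$ ordered pairs of the group stay active. Since $e$ is independent of the response, the expected number of these that are unlinked is at least $\frac2m\mathbb E\sum_eu_e$. Summing over groups gives
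$$\mathbb EW_i\le p^2\Big(1-\frac1{4m}\Big)\mathbb EW_{i-1}+\frac4m\,\mathbb E|S_{i-1}| .$$
We unroll this recurrence using $\mathbb E|S_i|=\sigma p^{i-R}$, $p\le1/2$ and $m\ge3$:
$$\mathbb EW_R\le\sigma^2\exp\Big(-\frac R{4m}\Big)+\frac{8\sigma}{mp}\le\sigma^2\exp\Big(-\frac R{4m}\Big)+6\sigma .$$

Let $P$ be the partition after the last round of the window, and let $W$ count the ordered pairs of $S_R$ that are then linked. A pair stays linked only if its nodes draw the same estimate, so $\mathbb EW\le\mathbb EW_R/b$. Cauchy–Schwarz over the cells gives $|U|^2\le|P|(W+|U|)$. Applying Cauchy–Schwarz again, to the expectations, we obtain
$$\mathbb E|P|\ge\frac{(\mathbb E|U|)^2}{\mathbb E(W+|U|)}\ge\frac{\sigma^2/4}{\sigma^2\exp(-R/(4m))/b+7\sigma}\ge\frac b8\exp\Big(\frac R{4m}\Big).$$
Since $3\le m\le3c/2$, we have $R/(4m)\ge k_0/(12c^2)-1/12$. With $b\ge k_0/2$ this gives the bound in (a) on average, and hence for some fixed instance.

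**Part 3 (cuts):** Let $\kappa(C)$ be the number of classes that meet $C$. The function $g$ in Algorithm 2 varies by at most 1 on each class, so a safe cut divides no class within $C$.

If $c<3$, every cut leaves one part without the class of $x$ and the other without the class of $y$. There are then at most $2^{k-1}$ cells, which proves (b) in this case. For larger $c$ we use the following lemma.

**Lemma 3.** *Let $a\ge0$ and $c\ge3a+3$, and let a risky cut divide $C$ into $C_1$ and $C_2$. Then $\mathbb E[\kappa(C_1)+\kappa(C_2)]\le(1+3/c)\kappa(C)$. Moreover, for each part $C_i$, at least $c/(3a+9)$ classes meet $C$ and lie entirely at distance more than $a$ from $C_i$.*

*Proof.* The threshold is uniform in an interval of length $c/3$, so it divides a given class with probability at most $3/c$. This proves the first statement.

Put $\tau=c/3-a-1\ge0$. The values of $g$ on $C$ run from 0 to more than $c$, with no gap larger than 1. Starting from $x$, we can therefore pick $1+\lfloor\tau/2\rfloor$ nodes whose values increase by steps in $(1,2]$. They lie in distinct classes and have $g\le\tau$. Every member of those classes has $g\le c/3-a\le\theta-a$, and so is farther than $a$ from the part $\{g>\theta\}$.

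Descending from the maximum of $g$ gives equally many classes whose members all have $g>2c/3+a\ge\theta+a$. These serve for the other part. Finally,
$$1+\lfloor\tau/2\rfloor\ge\max(1,\tau/2)\ge\frac{\tau+a+1}{a+3}=\frac c{3a+9}.\qquad\square$$

Give each cell the weight $\kappa\exp(27\kappa/c^2)\ge1$. A safe cut does not increase the total weight. By Lemma 3 with $a=0$, both parts of a risky cut have $\kappa(C_i)\le\kappa(C)-c/9$. Their expected combined weight is thus at most $(1+3/c)\exp(-3/c)\le1$ times the weight of $C$. There are fewer than $n$ cuts, and the initial weight is at most $k\exp(27k/c^2)$. This proves (b).

**Part 4 (pooling):** We may assume $k\ge2$, since otherwise nothing is cut. After each round of Algorithm 3, closed cells have diameter at most $c$ and open cells at most 4. So the stretch is $c$. Centers stay more than 1 apart, so there are at most $k$ of them.

We next bound the size. Suppose that a node $x$ causes the open cell of a center $z$ to close. From then on the entire class of $x$ is farther than 1 from $z$, and none of its members enters a later open cell of $z$. This class is not that of $z$. Hence there are at most $k(k-1)$ closings.

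Give a closed cell with counter $i$ the weight $\kappa(1+3/c)^{j-i}\ge1$. By Lemma 3, cuts do not increase the expected total weight. The initial cell and each closing contribute at most $k\exp(3j/c)$. Adding the open cells, we get
$$\mathbb E|P_t|\le(k^2-k+1)k\exp(3j/c)+k\le k^3\exp(3j/c).$$
The definition of $j$ and the inequality $\exp(3/c)<2$ give the stated size.

It remains to check the budget. Let $N_t(x)$ be the set of classes that have a member within $d_t$-distance 4 of $x$. This set only shrinks, and it always contains the class of $x$.

Suppose that the cell of $x$ is closed in round $t$, taking $t=1$ for the initial cell, and that $x$ is next moved in round $t'\ge t$. The cell had $d_{t-1}$-diameter at most 4, so every class meeting it belongs to $N_{t-1}(x)$. Before the move, the cell of $x$ undergoes $j$ risky cuts. By Lemma 3 with $a=4$, each cut removes from the cell of $x$ at least $c/21$ classes that lie outside $N_{t'}(x)$. Different cuts remove different classes. Hence
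$$|N_{t'}(x)|\le|N_{t-1}(x)|-jc/21\le|N_{t-1}(x)|-k/(r+1).$$
The next closing occurs after round $t'$, so these decreases add up. Thus $r+1$ moves would empty the set, which is impossible. □

### Domain Descriptions

Both families of hard instances arise in deterministic MDPs. In each, $X$ is the set of SAP nodes at the root, and round $t$ expands one more layer. The graph visible in round $t$ is determined by the distances or estimates revealed so far. The proofs therefore also apply to routines that inspect the whole visible graph.

**Lane Switching (Theorem 1):** Root action $x$ leads at no cost to state $(x,0)$. In state $(y,t-1)$, each action $z\in X$ leads to $(z,t)$ at cost $d_t(y,z)$. About unexpanded states, the planner knows only that their optimal costs lie in $[0,2L+1]$.

Because distances shrink, the cheapest path from $(x,0)$ to $(z,t)$ costs exactly $d_t(x,z)$. If the frontier states have optimal costs $v(z)$, then
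$$Q^*(x)=\min_z\,[d_t(x,z)+v(z)].$$
The triangle inequality gives $|Q^*(x)-Q^*(y)|\le d_t(x,y)$, with equality for $v=d_t(x,\cdot)$. Thus $d_t$ is exactly the best certifiable bound on the difference of optimal Q-values. A horizon of $D+2$ suffices, which is constant for fixed $c$ and $r$.

**Optimal Stopping (Theorem 2):** Let all estimates $f_t$ lie in $[0,\Lambda]$, with $\Lambda=bm$. Root action $x$ leads to state $(x,1)$. In state $(x,t)$ the agent either stops at cost $-(t\Lambda+f_t(x))$ or continues to $(x,t+1)$ at no cost. With $t$ layers expanded and the frontier valued at 0, the backed-up estimate of $x$ is $-(t\Lambda+f_t(x))$. Differences of estimates are therefore exactly $d_t$. Two nodes of the same class have costs within 1 of each other for every stopping time.

## Conclusions

We have quantified the choice between progressive and split-merge abstraction under a positive error tolerance. At constant stretch, neither operation can be dropped. Merging alone loses a factor polynomial in the number of ground nodes, and splitting alone loses a factor exponential in the number of abstract nodes. A constant number of reassignments per node reduces these exponents but removes neither loss. This supports the split-merge design of OGA-UCT and limits how stable any refinement of it can be made.

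We have not closed the factor $O(D^7\log^3n)$ in Theorem 1, nor matched the dependence on $r$ in Theorem 2(a) for $2\le c<15$. It also remains open what happens when moves are averaged over nodes, or when the routine can steer the expansion.
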